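# Optimal Conversion of Ordinary Learners for Distributionally Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust learning seeks a model whose loss stays small on every distribution near the one that generated the data. Zhou and Liu (2026) bound its excess risk through Rademacher complexity, and they bound the robust risk by a power of the average loss. However, many learnable problems have large Rademacher complexity. We ask what ordinary learnability alone implies. Consider the Cressie–Read divergence of order $k>1$, let $k_*=k/(k-1)$, and suppose that some algorithm learns the average loss at rate $n^{-1/p}$. We show that a convex combination of its outputs learns the robust risk at rate
$$n^{-1/\min\{pk_*,\;p+k_*\}}\ \text{ in the realizable case},\qquad n^{-1/(p+\max\{k_*,2\})}\ \text{ in the agnostic case}.$$
Both exponents are optimal for every $p\ge1$, every $k>1$ and every positive radius. The lower bounds apply to all algorithms, and the agnostic one concerns improper learning. In the realizable case, the exponent given by Hölder's inequality can therefore be improved exactly when $p>k$.

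## 1 Introduction

A model with small average loss may still fail on a rare subpopulation. Distributionally robust learning (DRL) guards against this by evaluating the model on the worst nearby reweighting of the data. Let $P$ be a distribution on $\mathcal Z$ and let $\mathcal H$ be a class of loss functions $h:\mathcal Z\to[0,1]$. For $k>1$ and $\rho>0$, the robust risk is
$$R_k(P,h):=\sup_{Q\ll P}\Big\{\mathbb E_Q[h]:\ \mathbb E_P\Big[f_k\Big(\frac{dQ}{dP}\Big)\Big]\le\rho\Big\},\qquad f_k(t):=\frac{t^k-kt+k-1}{k(k-1)}.\tag{1}$$
Throughout, we write
$$k_*:=\frac{k}{k-1},\qquad \bar k:=\max\{k_*,2\},\qquad c_k:=(1+k(k-1)\rho)^{1/k}.$$

General guarantees for (1) rest on a capacity bound for $\mathcal H$. Duchi and Namkoong (2021) use covering numbers, Zhou and Liu (2026) use Rademacher complexity, and Aigner-Horev, Rosenberg, and Weiss (2026) use the VC dimension. None of these needs to be small for a class to be learnable.

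**A learnable class with large Rademacher complexity.** The following example is due to Shalev-Shwartz et al. (2010). Let $w,x$ lie in the unit ball of $\ell_2$, let $\alpha\in\{0,1\}^{\mathbb N}$, and put $h_w(x,\alpha)=\frac12\|(\alpha_j(w_j-x_j))_j\|_2$. Stochastic gradient descent learns this class at rate $n^{-1/2}$. Now take $x=0$ and let $\alpha$ consist of fair bits. Almost surely, every binary pattern on the sample occurs in some coordinate. Hence the Rademacher complexity is at least $1/4$ for every $n$.

For such classes, one tool of Zhou and Liu (2026, Proposition 16) remains available:
$$R_k(P,h)\le c_k\,\mathbb E_P[h]^{1/k_*}.\tag{2}$$
If zero loss is attainable, (2) converts an ordinary rate $n^{-1/p}$ into a robust rate $n^{-1/(pk_*)}$. Otherwise it gives no vanishing bound on the excess risk. This raises our question: *what is the best robust rate that follows from an ordinary rate, with no other complexity assumption?* Our contributions are the following.

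- We convert any ordinary learner with accuracy $\delta$ on $m$ examples into a robust learner with excess risk $\delta+O(((m+\log n)/n)^{1/\bar k})$ on $n$ examples. The resulting rate $n^{-1/(p+\bar k)}$ is optimal up to a constant factor.
- In the realizable case we obtain the rate $n^{-1/(p+k_*)}$, which beats (2) when $p>k$. It is optimal up to $\log^2n$ when $p\ge k$. When $p<k$, the rate given by (2) is optimal up to a constant factor.
- We show that averaging is necessary. Without it, a learnable class need not be robustly learnable at any rate.

## 2 Preliminaries

A learner maps samples to an output class $\mathcal G\supseteq\mathcal H$ and competes with $\mathcal H$. It is *proper* if $\mathcal G=\mathcal H$. Its loss is assumed jointly measurable in the sample and the test point.

**Assumption 1.** $\mathcal G$ is a convex set of measurable functions from $\mathcal Z$ to $[0,1]$.

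**Remark 2.** One may always take $\mathcal G$ to be the convex hull of the available losses. If the loss is convex in the decision, the averaged decision is at least as good as the averaged loss. Otherwise, a convex combination is the loss of a randomized decision whose coins are independent of the shift.

**Definition 3.** A distribution $Q$ is *realizable* if some $h\in\mathcal H$ vanishes $Q$-almost surely. A map $A:\mathcal Z^m\to\mathcal G$ is an *agnostic $(m,\delta)$-learner* if
$$\mathbb E_{U\sim Q^m}\,\mathbb E_Q[A(U)]\le\inf_{h\in\mathcal H}\mathbb E_Q[h]+\delta\tag{3}$$
for every $Q$. It is a *realizable $(m,\delta)$-learner* if (3) holds for every realizable $Q$. In either case, the problem has *ordinary rate* $m^{-1/p}$ if, for some $K$, an $(m,Km^{-1/p})$-learner exists for every $m$.

We write $\|g\|_{r,P}$ for the $L_r(P)$ norm and $P_V$ for the empirical distribution of a sequence $V$. The likelihood ratios allowed in (1) are the functions $L\ge0$ with $\mathbb E_P[L]=1$ and $\|L\|_{k,P}\le c_k$. For $g:\mathcal Z\to[0,1]$, the dual form is
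$$R_k(P,g)=\min_{\eta\in\mathbb R}\big\{\eta+c_k\|(g-\eta)_+\|_{k_*,P}\big\},\tag{4}$$
and some minimizer lies in $[-1/(c_k-1),1]$ (Duchi and Namkoong 2021, Lemma 1; Zhou and Liu 2026, Lemma 7).

**Lemma 4.** *Let $c_0:=\min\{1,c_k-1\}$. For $g:\mathcal Z\to[0,1]$ and $s\ge1$,*
$$c_0\|g\|_{k_*,P}\le R_k(P,g)\le c_k\|g\|_{k_*,P},\qquad \mathbb E_{V\sim P^s}R_k(P_V,g)\le R_k(P,g).$$

*Proof.* Taking $\eta=0$ in (4) gives the upper bound. For $\eta\ge0$, the objective is at least $\|g\|_{k_*,P}$ by the triangle inequality. For $\eta<0$, we have $\|g-\eta\|_{k_*,P}\ge\max\{|\eta|,\|g\|_{k_*,P}\}$, so the objective is at least $(c_k-1)\|g\|_{k_*,P}$. The last claim follows from Jensen's inequality for each fixed $\eta$. □

## 3 Learning Guarantees for DRL

§3.1 describes the conversion, §3.2 bounds its risk, and §3.3 derives the rates. The main theorems are proved in the Appendix.

### 3.1 The Conversion

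Fix a learner $A:\mathcal Z^m\to\mathcal G$ and a sequence $V=(z_1,\dots,z_s)$ with $s\ge1$. Let $\mathcal W_s$ be the set of probability vectors $w\in\mathbb R^s$ with $\frac1s\sum_i(sw_i)^k\le c_k^k$, and let $Q_w$ put mass $w_i$ on $z_i$. The distributions $Q_w$, $w\in\mathcal W_s$, form the uncertainty region around $P_V$. This remains true when points repeat, by Jensen's inequality. Define
$$g_w:=\mathbb E_{U\sim Q_w^m}[A(U)]\in\mathcal G.$$

**Lemma 5.** *There is $w\in\mathcal W_s$ with $R_k(P_V,g_w)=\mathbb E_{Q_w}[g_w]$. If (3) holds for $Q_w$, then $g^V:=g_w$ satisfies*
$$R_k(P_V,g^V)\le R_k(P_V,h)+\delta\qquad\text{for all }h\in\mathcal H.\tag{5}$$

*Proof.* The vector $F(w)=(g_w(z_i))_{i\le s}$ is polynomial in $w$. Let $\Pi$ be the Euclidean projection onto the compact convex set $\mathcal W_s$. By Brouwer's theorem, $w=\Pi(w+F(w))$ for some $w$. Then $\langle w'-w,F(w)\rangle\le0$ for all $w'\in\mathcal W_s$, which is the first claim. The second follows from (3) and $\mathbb E_{Q_w}[h]\le R_k(P_V,h)$. □

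The fixed points form a nonempty compact set, which has closed graph as a function of the finitely many coefficients of $F$. We may therefore select one measurably. Let $g^\emptyset$ be any fixed member of $\mathcal G$. Given a sample $S$ of size $n$, our estimator averages over all subsequences $S_I$:
$$\hat g_S:=2^{-n}\sum_{I\subseteq\{1,\dots,n\}}g^{S_I}.\tag{6}$$

### 3.2 Excess Risk Bounds

**Theorem 6.** *Under Assumption 1, let $A$ be a realizable $(m,\delta)$-learner. For every realizable $P$,*
$$\mathbb E\,R_k(P,\hat g_S)\le\frac{3c_k}{c_0}\,\delta+2c_k\Big(\frac{2m\log(8c_k^{k_*})}{n}\Big)^{1/k_*}.$$

**Theorem 7.** *Under Assumption 1, let $A$ be an agnostic $(m,\delta)$-learner. For every $P$,*
$$\mathbb E\,R_k(P,\hat g_S)-\inf_{h\in\mathcal H}R_k(P,h)\le\delta+C(k,\rho)\Big(\frac{m+\log n}{n}\Big)^{1/\bar k}.$$

The weights in Lemma 5 may depend on the whole sample, but they lie in the divergence ball. As a result, a call to $A$ reveals only $O(m)$ bits about which subsequence was used. This bound takes the place of a capacity assumption.

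### 3.3 Convergence Rates

**Corollary 8.** *Under Assumption 1, suppose the ordinary rate is $m^{-1/p}$. Then the expected excess robust risk can be made*
$$O\big(n^{-1/\min\{pk_*,\,p+k_*\}}\big)\ \text{ in the realizable case},\qquad O\big(n^{-1/(p+\bar k)}\big)\ \text{ in the agnostic case}.$$

*Proof.* Use Theorem 6 with $m=\lceil n^{p/(p+k_*)}\rceil$ and Theorem 7 with $m=\lceil n^{p/(p+\bar k)}\rceil$. For the exponent $pk_*$, run the ordinary learner on all $n$ examples and apply (2) and Jensen's inequality. □

**Remark 9.** We have $p+k_*<pk_*$ exactly when $p>k$. For $p=2$, the agnostic rate is $n^{-1/(2+\bar k)}$. This is faster than the rate $n^{-1/(2k_*)}$ of Zhou and Liu (2026) for $k<2$, and equal to it for $k=2$. It stays at $n^{-1/4}$ for all $k\ge2$.

**Remark 10.** Polynomially many calls to $A$ suffice. In place of Lemma 5, run $n^3$ steps of projected online gradient ascent on $\mathcal W_s$, using the losses of $A(U)$ for a fresh $U\sim Q_w^m$ as the gradient. The regret after $K$ steps is $O(\sqrt{sK})$ (Zinkevich 2003), so the expected average output satisfies (5) with $\delta+O(1/n)$. The information bound in Lemma 19 below persists because relative entropy is convex. Averaging $n^2$ independent runs on random subsequences then adds $O(1/n)$ to the expected robust risk.

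## 4 Lower Bounds

The next two theorems apply to every algorithm with outputs in $\mathcal G$, including randomized algorithms that know the classes completely. In each, one problem serves for all $k$, $\rho$ and $n$. The constants $c'>0$ depend only on $p,k,\rho$.

### 4.1 The Realizable Case

**Theorem 11.** *For every $p\ge1$, there is a convex class $\mathcal H=\mathcal G$ on a countable space, with realizable ordinary rate $m^{-1/p}$, such that the following holds. For all $k>1$, $\rho>0$ and $n\ge2$, and every learner $S\mapsto g_S$, some realizable $P$ satisfies*
$$\mathbb E\,R_k(P,g_S)\ge\begin{cases}c'\,n^{-1/(pk_*)},&p<k,\\[2pt] c'\,n^{-1/(p+k_*)}/\log^2n,&p\ge k.\end{cases}$$

**Remark 12.** In the construction, each observed rare example lets the learner handle many other rare examples, at the price of a large loss on a small part of the common population. An ordinary learner can afford that price. A robust learner must spread it out by averaging, and this takes many more rare examples.

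### 4.2 The Agnostic Case

**Theorem 13.** *For every $p\ge1$, there are classes $\mathcal H\subseteq\mathcal G$ on a countable space, satisfying Assumption 1 and with agnostic ordinary rate $m^{-1/p}$, such that the following holds. For all $k>1$ and $\rho>0$, all $n\ge n_0(p,k,\rho)$, and every learner $S\mapsto g_S$, some $P$ satisfies*
$$\mathbb E\,R_k(P,g_S)-\inf_{h\in\mathcal H}R_k(P,h)\ge c'\,n^{-1/(p+\bar k)}.$$

**Remark 14.** Estimating the robust risk of a single function to accuracy $\varepsilon$ takes about $\varepsilon^{-\bar k}$ examples (Duchi and Namkoong 2021). By Theorems 7 and 13, the worst-case robust sample complexity is the *product* of this quantity and the ordinary sample complexity $\varepsilon^{-p}$. For a fixed VC class, it is only their *maximum*, up to logarithms (Aigner-Horev, Rosenberg, and Weiss 2026).

### 4.3 Learning Without Averaging

**Proposition 15.** *There is a nonconvex class that is properly learnable at ordinary rate $m^{-1/2}$, but for which the proper minimax excess robust risk is at least $\min\{1/8,c_0/2\}$ for every $n$.*

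*Proof.* Let $z=(x,y,b)\in\mathbb N\times\{0,1\}^2$. The class consists of $b$, $1-b$, and $h_f=\frac12+\frac12\mathbb I[f(x)\ne y]$ for all $f:\mathbb N\to\{0,1\}$. One of the first two functions always minimizes the average loss, so choosing between them gives the ordinary rate.

Now let $x$ be uniform on $2n$ points, let $y=f^*(x)$ for a uniformly random $f^*$, and let $b$ be an independent fair bit. Then $h_{f^*}$ has robust risk $1/2$. The likelihood ratios $1\pm c_0(2b-1)$ show that $b$ and $1-b$ have robust risk at least $(1+c_0)/2$. Given the sample, every $h_f$ has expected average loss at least $5/8$. □

## 5 Example Bounds

### 5.1 Convex Lipschitz Losses

Let $2\le p<\infty$, and let $h_w(z)\in[0,1]$ be convex and $1$-Lipschitz in $w$ on the unit ball of $\ell_p$. Stochastic mirror descent has ordinary rate $m^{-1/p}$ (Nemirovski and Yudin 1983). Corollary 8 and Remark 2 give the following bound, which covers the example of §1.

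**Corollary 16.** *Some learner outputs a point of the unit ball with expected excess robust risk $O(n^{-1/(p+\bar k)})$.*

This uses mirror descent only as a black box. Methods that exploit the gradient structure can be faster (Levy et al. 2020).

### 5.2 Weighted Multiclass Classification

Let $\mathcal F$ be a class of classifiers with finite Daniely–Shalev-Shwartz dimension and a countable label set. It is agnostically learnable at rate $\tilde O(m^{-1/2})$ (Brukhim et al. 2022), although uniform convergence may fail. Consider the losses $h_f(x,y,\omega)=\omega\,\mathbb I[f(x)\ne y]$ with weights $\omega\in[0,1]$.

**Corollary 17.** *Some learner outputs a randomized classifier with expected excess robust risk $\tilde O(n^{-1/(2+\bar k)})$.*

*Proof.* Keep each of $m$ examples with probability $\omega$, and run the unweighted learner on the $M$ examples kept. Put $\mu=\mathbb E[\omega]$. The weighted excess risk is $\mu\,\tilde O(\mathbb E(1+M)^{-1/2})=\tilde O(m^{-1/2})$. Average over the choice of kept examples and apply Theorem 7. □

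## 6 Related Work

Duchi and Namkoong (2021) prove the rate $\tilde O(n^{-1/\bar k})$ under sup-norm covering conditions, with minimax lower bounds. Zhou and Liu (2023, 2026) treat VC classes and Rademacher complexity, and Leqi et al. (2022) give uniform bounds for general risk functionals. For the 0–1 loss, the robust risk is a monotone function of the error (Hu et al. 2018). Aigner-Horev, Rosenberg, and Weiss (2026) use this to determine the sample complexity of VC classes. No such relation holds for real-valued losses, and we know of no earlier result that determines the robust rate implied by an ordinary rate alone.

Playing an ordinary learner against a reweighting adversary is a standard idea. It appears in robust optimization (Chen et al. 2017), in boosting for the conditional value-at-risk (Zhai et al. 2021), and in adversarial robustness (Montasser, Hanneke, and Srebro 2020). Lemma 5 is an equilibrium form of it. Generalization for such ensembles is usually obtained from the capacity of the base class (Schapire et al. 1998; Ghai and Singh 2024) or from sample compression (David, Moran, and Yehudayoff 2016).

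The average in (6) is a form of bagging (Breiman 1996), whose stability was studied by Soloff, Barber, and Willett (2024). Measuring the information that an output carries about a random half of the data follows Steinke and Zakynthinou (2020). Our lower bounds hide part of the target inside the examples, a device familiar from multiclass learning (Daniely and Shalev-Shwartz 2014).

## 7 Conclusion

When averaging is allowed, ordinary learnability implies robust learnability for every Cressie–Read order $k>1$ and every radius. We have determined the optimal exponents of this conversion. Our guarantees are in expectation, and their constants depend on $k$ and $\rho$.

Two questions remain open. The first is the factor $\log^2n$ in Theorem 11. The second is the agnostic exponent for proper learning of convex classes: Theorem 7 applies there, but Theorem 13 uses an output class larger than $\mathcal H$.

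## Appendix

We abbreviate $q=k_*$ and $c=c_k$. Constants $C$ depend only on $k,\rho$, and in the lower bounds also on $p$.

### A Proofs of Theorems 6 and 7

The following inequality is standard.

**Lemma 18.** *Every distribution $\nu$ on $\{\pm1\}^N$ satisfies $\sum_i(\mathbb E_\nu\sigma_i)^2\le2D_{kl}(\nu\|\mathrm{unif})$.*

*Proof.* Let $\mu=\mathbb E_\nu\sigma$. The variational formula for relative entropy gives
$$\|\mu\|_2^2\le D_{kl}(\nu\|\mathrm{unif})+\log\mathbb E_{\mathrm{unif}}\,e^{\langle\mu,\sigma\rangle}\le D_{kl}(\nu\|\mathrm{unif})+\|\mu\|_2^2/2.\qquad\square$$

Let $N=n+1$ and $T=(z_1,\dots,z_N)\sim P^N$. Let $\sigma$ be an independent uniform sign vector, and put $I=\{i:\sigma_i=1\}$. Define
$$x_i^\pm:=\mathbb E_\sigma\big[g^{T_I}(z_i)\mid\sigma_i=\pm1\big].$$
By (6), $x_i^-=\hat g_{T\setminus i}(z_i)$, where $T\setminus i$ omits the $i$th entry. Thus $x_i^-$ is the loss of our estimator on an independent test point.

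**Lemma 19.** *For every $T$, there are $\beta_1,\dots,\beta_N\in[0,1]$ such that*
$$\sum_i\beta_i\le2m\log(8c^q),\qquad|x_i^--x_i^+|\le\sqrt{\beta_i},\qquad x_i^-\le3x_i^++2\beta_i.$$

*Proof.* Fix $T$. Given $\sigma$ with $s=|I|\ge1$, let $U\in\{1,\dots,N\}^m$ consist of independent indices drawn from the weights $w$ that define $g^{T_I}$. Let $A_U$ be the output of $A$ on the corresponding points. If $I=\emptyset$, put $U=\bot$ and $A_\bot=g^\emptyset$. In both cases $g^{T_I}=\mathbb E[A_U\mid\sigma]$.

By Jensen's inequality and the definition of $\mathcal W_s$,
$$\sum_iw_i\log(sw_i)\le\frac1{k-1}\log\sum_iw_i(sw_i)^{k-1}\le q\log c.$$
Let $\pi$ give mass $1/2$ to $\bot$ and spread the rest uniformly on $\{1,\dots,N\}^m$. The mutual information of $\sigma$ and $U$ is at most
$$\mathbb E_\sigma D_{kl}\big(\mathrm{law}(U\mid\sigma)\,\|\,\pi\big)\le\log2+mq\log c+m\,\mathbb E\log\frac{2N}{s+1}\le m\log(8c^q),$$
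where we used $\mathbb E[1/(s+1)]\le2/N$.

Put $\mu_i=\mathbb E[\sigma_i\mid U]$ and $\beta_i=\mathbb E\mu_i^2$. Applying Lemma 18 conditionally on $U$ gives the bound on $\sum_i\beta_i$. Moreover,
$$x_i^\pm=\mathbb E[(1\pm\sigma_i)A_U(z_i)]=\mathbb E[(1\pm\mu_i)A_U(z_i)].$$
Since $\mathbb E\mu_i=0$, we get $|x_i^--x_i^+|=|\mathbb E[\mu_i(2A_U(z_i)-1)]|\le\sqrt{\beta_i}$. The last claim follows from $1-\mu\le3(1+\mu)+2\mu^2$. □

**Proof of Theorem 6.** Some $h\in\mathcal H$ almost surely vanishes on $T$, so every distribution supported on $T$ is realizable. By (5) and Lemma 4, $\|g^{T_I}\|_{q,P_{T_I}}\le\delta/c_0$ for nonempty $I$. Jensen's inequality gives
$$\frac1N\sum_i(x_i^+)^q\le\mathbb E_\sigma\Big[\frac2N\sum_{i\in I}g^{T_I}(z_i)^q\Big]\le(\delta/c_0)^q.$$
By Lemma 19, Minkowski's inequality and $\beta_i^q\le\beta_i$,
$$\Big(\frac1N\sum_i(x_i^-)^q\Big)^{1/q}\le\frac{3\delta}{c_0}+2\Big(\frac{2m\log(8c^q)}N\Big)^{1/q}.$$
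Finally, Lemma 4 and Jensen's inequality give $\mathbb E R_k(P,\hat g_S)\le c\,\big(\mathbb E\frac1N\sum_i(x_i^-)^q\big)^{1/q}$. □

**Proof of Theorem 7.** We may assume $\xi:=(m+\log n)/n\le1$. Put $\tau=\xi^{1/\bar k}\in[n^{-1/2},1]$ and $b=c/(c-1)$. For $\lambda>0$, define
$$\Phi(y,\lambda):=\frac{y_+^q}{\lambda^{q-1}},\qquad\Psi(x,\eta,\lambda):=\eta+\frac ck\lambda+\frac cq\Phi(x-\eta,\lambda).$$
The function $\Phi$ is jointly convex and positively homogeneous, hence subadditive. It is nondecreasing in $y$ and nonincreasing in $\lambda$. By (4) and Young's inequality,
$$R_k(P,g)\le\mathbb E_P\Psi(g,\eta,\lambda)\qquad\text{for all }\eta\in\mathbb R,\ \lambda>0.\tag{7}$$

*Step 1: average the dual variables.* For nonempty $I$, let $\eta$ be the smallest minimizer of (4) in $[-1/(c-1),1]$ for the pair $(P_{T_I},g^{T_I})$. Put $\lambda=\tau+\|(g^{T_I}-\eta)_+\|_{q,P_{T_I}}$. For empty $I$, put $\eta=0$ and $\lambda=\tau$. Then $\eta$ ranges over an interval of length $b$, and $\lambda\in[\tau,2b]$. For nonempty $I$ and any $h\in\mathcal H$, (5) gives
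$$\mathbb E_{P_{T_I}}\Psi(g^{T_I},\eta,\lambda)\le R_k(P_{T_I},h)+\delta+c\tau.\tag{8}$$

Let $\eta_i^\pm$ and $\lambda_i^\pm$ be the means of $\eta$ and $\lambda$ over $\sigma$, conditional on $\sigma_i=\pm1$. Both $\eta_i^-$ and $\lambda_i^-$ depend only on $T\setminus i$. Hence (7) gives, for every $i$,
$$\mathbb E R_k(P,\hat g_S)\le\mathbb E\,\Psi(x_i^-,\eta_i^-,\lambda_i^-+\tau).\tag{9}$$
On the other hand, convexity of $\Psi$, (8) and Lemma 4 give
$$\mathbb E\frac1N\sum_i\Psi(x_i^+,\eta_i^+,\lambda_i^+)\le\mathbb E\Big[\frac{2|I|}N\big(R_k(P_{T_I},h)+\delta+c\tau\big)\Big]\le R_k(P,h)+\delta+c\tau.\tag{10}$$

*Step 2: bound the effect of one point.* Put
$$e_i=\frac{|\mathbb E_\sigma[\sigma_i\lambda]|}{\mathbb E_\sigma\lambda},\qquad d_i=|x_i^--x_i^+|+|\eta_i^--\eta_i^+|+4be_i\le6b.$$
Bessel's inequality gives $\sum_i(\eta_i^--\eta_i^+)^2\le b^2$. Lemma 18, applied to the distribution proportional to $\lambda$, gives $\sum_ie_i^2\le2\log(2b/\tau)$. Together with Lemma 19, these yield $\frac1N\sum_id_i^2\le C\xi$. Therefore
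$$\frac1N\sum_id_i^q\le C\tau^q,\qquad\frac1N\sum_id_i\le C\tau.\tag{11}$$
Here we use $d_i\le6b$ if $q\ge2$, and Jensen's inequality if $q<2$.

*Step 3: compare (9) with (10).* Let $\theta_i=\min\{1,\lambda_i^-/\lambda_i^+\}$. Then $\theta_i\ge(1-e_i)/(1+e_i)\ge1-2e_i$. Since $x_i^+-\eta_i^+\le b$,
$$x_i^--\eta_i^-\le\theta_i(x_i^+-\eta_i^+)+d_i,\qquad\lambda_i^-+\tau\ge\theta_i\lambda_i^++\tau.$$
Monotonicity and subadditivity now give
$$\Phi(x_i^--\eta_i^-,\lambda_i^-+\tau)\le\Phi(x_i^+-\eta_i^+,\lambda_i^+)+d_i^q\tau^{1-q}.$$
Since also $|\lambda_i^--\lambda_i^+|\le4be_i$, we obtain
$$\Psi(x_i^-,\eta_i^-,\lambda_i^-+\tau)\le\Psi(x_i^+,\eta_i^+,\lambda_i^+)+c\,(d_i+\tau+d_i^q\tau^{1-q}).$$
Average over $i$, take expectations, and apply (9)–(11). □

### B Hidden Graphs

Both lower bounds use the following device. Let $[J]=\{0,\dots,J-1\}$. A *card* is a pair $(x,v)$ with $x\in[J]$ and $v\subseteq[J]\setminus\{x\}$, and $x$ is its *position*. Cards $(x,v)$ and $(x',v')$ *agree* if $x'\in v\Leftrightarrow x\in v'$. For a graph $\Gamma$ on $[J]$, let $u_\Gamma(x)$ be the card consisting of $x$ and its set of neighbors. Any two cards of the same graph agree.

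**Lemma 20.** *Let $\Gamma$ be a uniformly random graph on $[J]$, let $|X|\le J-2$, and condition on the cards $u_\Gamma(x)$, $x\in X$. For $x'\notin X$, the card $u_\Gamma(x')$ equals any given card with probability at most $1/2$. It agrees with any given card positioned outside $X\cup\{x'\}$ with probability exactly $1/2$.*

*Proof.* The edges within $[J]\setminus X$ remain independent fair bits. □

When we condition on the sample below, we also condition on the learner's internal randomness.

### C Proof of Theorem 11

**The class.** In this section, $N$ and $t$ range over powers of two. Let $D_t$ be the largest power of two not exceeding $t^{1-1/p}$. The space is a disjoint union of blocks indexed by $N$. With $J=16N$, block $N$ consists of the *plain points* $x\in[J]$ and all cards on $[J]$.

We partition the positions in three ways. *Fine cells* are residue classes modulo $D_N$. For $t\le N$, *$t$-cells* are residue classes modulo $D_t$, and *$t$-groups* are residue classes modulo $t$. Both fine cells and $t$-groups refine the $t$-cells. Put
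$$a_t=1+\log(D_N/D_t)\le2+\log(N/t).$$

Each block has two kinds of functions, all equal to $1$ outside the block. The *graph function* $h_\Gamma$ is $0$ on plain points and on the cards of $\Gamma$, and $1$ on other cards. A *helper of level* $t\le N$ is specified by

- at most one *free card* positioned in each fine cell;
- a set $W$ of at most $t/4$ of the $t$-groups;
- at most one *paid card* positioned in each $t$-cell.

A helper of level $t>N$ has only free cards. The *reference card* of a position is the free card of its fine cell. If there is none, it is the paid card of its $t$-cell, when that exists.

A helper's raw loss is defined as follows. On a card, it is $0$ if the card lies in a group of $W$ or agrees with its reference card, and $1$ otherwise. On a plain point, it is $1/a_t$ if the point's $t$-group contains a paid card, and $0$ otherwise. The helper's loss is the maximum of its raw loss and $t^{-1/p}$.

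Let $\mathcal H$ consist of all finite convex combinations of these functions. Helpers are positive everywhere, so every realizable distribution is supported on the zero set of one graph function.

**The ordinary learner.** The case $m<4$ is trivial. Otherwise, let $t$ be the largest power of two not exceeding $m$, and take three disjoint batches of size $s=t/4$. Any example identifies the block $N$. We repeatedly use the inequality $\mu(1-\mu)^s\le1/s$.

In each fine cell, take the first card of batch 1 as the free card. The expected mass of cards whose fine cell has no free card is at most $D_N/s$. If $t>N$, stop. The resulting level-$t$ helper has expected loss at most $t^{-1/p}+D_t/s\le5t^{-1/p}$.

If $t\le N$, let $W$ consist of the groups that contain a plain point of batch 2. Call a card *open* if its group is not in $W$ and its fine cell has no free card. In each $t$-cell, take the first open card of batch 3 as the paid card. All cards in the support agree, so a test card has positive raw loss only if it is open and its $t$-cell has no paid card. This has probability at most $D_t/s$.

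It remains to bound the raw loss on plain points. Let $\mu_G$ be the mass of the plain points in a group $G$. At most $D_t$ groups contain a paid card. Hence the groups with $s\mu_G\le a_t$ contribute at most $D_t/s$.

For the other groups, let $\nu_G$ be the expected mass of cards in $G$ whose fine cell has no free card. Then $\sum_G\nu_G\le D_N/s$. For $G$ to receive a paid card, batch 2 must miss its plain points and batch 3 must contain one of these cards. By independence, this has probability at most $e^{-s\mu_G}s\nu_G$. Since $ye^{-y}$ decreases for $y\ge1$, the groups with $s\mu_G>a_t$ contribute at most
$$\frac1{a_t}\sum_{G:\,s\mu_G>a_t}s\mu_Ge^{-s\mu_G}\nu_G\le e^{-a_t}\frac{D_N}s\le\frac{D_t}s.$$
The total expected loss is at most $t^{-1/p}+3D_t/s\le26\,m^{-1/p}$.

**The hard distributions.** Let $N$ be the least power of two with $N\ge n$, and put
$$\varepsilon=n^{-1/\min\{pq,\,p+q\}},\qquad\alpha=\varepsilon^q/64,\qquad r=\alpha n.$$
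Since $\varepsilon^q\le n^{-1/p}$, we have $2r\le D_N/16$. Draw a uniformly random graph $\Gamma$ for block $N$. The distribution $P_\Gamma$ draws $x$ uniformly from $[J]$. It returns $u_\Gamma(x)$ with probability $\alpha$ and the plain point $x$ otherwise. It is realizable.

Let $X$ be the set of positions of the sampled cards. By Markov's inequality, $|X|\le2r$ with probability at least $1/2$. Fix such a sample $S$, and write the learner's output $g$ as a convex combination of graph functions and helpers. Call a helper of block $N$ and level $t\le N$ *informed* if at least half of its $t$-cells have a paid card positioned in $X$.

We claim that every component $f$ other than an informed helper satisfies
$$\frac1J\sum_x\mathbb E[f(u_\Gamma(x))\mid S]\ge\frac1{16}.\tag{12}$$
This is clear for other blocks, and it follows from Lemma 20 for graph functions. For an uninformed helper, discard the following positions:

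- those in a group of $W$, a fraction at most $1/4$;
- those in a $t$-cell whose paid card is positioned in $X$, a fraction at most $1/2$;
- those in a fine cell that meets $X$, a fraction at most $1/16$;
- those equal to the position of their own reference card, a fraction at most $D_N/J\le1/16$.

At least $1/8$ of the positions remain. Each remaining $x$ lies outside $X$, and its reference card is absent or positioned outside $X\cup\{x\}$. Lemma 20 gives expected loss at least $1/2$ there, which proves (12).

Let $\pi_t$ be the total weight in $g$ of the informed helpers of level $t$.

*Case 1: $\sum_t\pi_t\le1/2$.* By (12),
$$\mathbb E\big[\|g\|_{q,P_\Gamma}\mid S\big]\ge\alpha^{1/q}/32\ge\varepsilon/2048.$$

*Case 2: $\sum_t\pi_t>1/2$.* Let $B_t$ be the set of plain points whose $t$-group meets $X$. Its density in $[J]$ is at most $\min\{1,2r/t\}$. An informed helper of level $t$ has loss at least $1/a_t$ on at least $D_t/2$ of these groups. Hölder's inequality and $\alpha\le1/2$ therefore give
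$$\frac{\pi_tt^{-1/p}}{4a_t}\le\frac{\pi_tD_t}{2ta_t}\le\frac1J\sum_{x\in B_t}g(x)\le2\|g\|_{q,P_\Gamma}\min\{1,2r/t\}^{1/k}.$$
Solving for $\pi_t$ and summing over $t$ yields
$$\|g\|_{q,P_\Gamma}\ge\frac1{16\Sigma},\qquad\Sigma:=\sum_{t\le N}a_t\,t^{1/p}\min\{1,2r/t\}^{1/k}.$$
If $p<k$, then $r\le n^{1-1/p}$, and summing over the powers of two gives
$$\Sigma\le(2r)^{1/k}\sum_{t\le N}\big(2+\log(N/t)\big)t^{1/p-1/k}\le Cr^{1/k}N^{1/p-1/k}\le Cn^{1/(pq)}=C/\varepsilon.$$
If $p\ge k$, then $t^{1/p}\min\{1,2r/t\}^{1/k}\le(2r)^{1/p}\le1/\varepsilon$ for every $t$. Hence $\Sigma\le C\log^2n/\varepsilon$.

In both cases, Lemma 4 gives the required conditional bound on the robust risk. Averaging over $S$ and $\Gamma$ proves the theorem. □

### D Proof of Theorem 13

**The classes.** A block is a pair $(t,M)$, where $t\ge1$ is an integer and $M$ is an antisymmetric matrix on some $[J]$ with entries in $\{-1,0,1\}$. The block consists of $t$ disjoint copies of the set of cards on $[J]$, called *cells*. The space is the disjoint union of all blocks.

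A member of $\mathcal H$ selects a block and a graph $\Gamma_j$ for each of its cells $j$. It equals $1/2$ on the cards of $\Gamma_j$ in cell $j$, and $1$ everywhere else.

A *helper* selects one reference card in each of finitely many cells. Its loss on a card at position $x'$, in a cell of block $(t,M)$, is
$$\begin{cases}\frac12+\frac1{16}t^{-1/p}&\text{if the cell has no reference card},\\[2pt] \frac12+\frac18M(x,x')&\text{if the card agrees with the reference card, positioned at }x,\\[2pt] \frac34&\text{if the card disagrees with the reference card}.\end{cases}$$
Let $\mathcal G$ consist of all finite convex combinations of helpers and members of $\mathcal H$.

**The ordinary learner.** Take the first sampled card in each cell as its reference card. Fix $Q$, and fix $h\in\mathcal H$ with block $(t,M)$. Put $\theta=Q(h=1)$, so that $\mathbb E_Q[h]=(1+\theta)/2$.

Condition on the cell of the test point and on that cell having a reference card. The test card and the reference card are then independent and identically distributed. Agreement is symmetric and the matrices are antisymmetric, so the matrix term has mean zero.

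With probability at most $2\theta$, $h$ equals $1$ on the test card or on its reference card. Outside this event, there is no disagreement and the test point lies in block $(t,M)$. The test point lies in an unsampled cell of this block with probability at most $\min\{1,t/m\}$. The expected loss is therefore at most
$$\frac12+\frac{2\theta}4+\frac{t^{-1/p}}{16}\min\{1,t/m\}\le\mathbb E_Q[h]+\frac{m^{-1/p}}{16}.$$

**Choice of the block.** Put
$$\kappa=\frac{c-1}{c+1},\qquad t=\big\lceil n^{p/(p+\bar k)}\big\rceil,\qquad a=\Big\lceil\frac{2n}{\kappa t}\Big\rceil\ge2,\qquad\gamma=\frac\kappa4a^{-1/\bar k}.$$
Both $t^{-1/p}$ and $\gamma$ are at least a constant times $n^{-1/(p+\bar k)}$.

Draw $n$ pairs (cell, position) independently and uniformly, and let $X_j$ be the set of positions drawn in cell $j$. Write $\langle\cdot\rangle$ for the average over $[J]$. Call cell $j$ *good* if some $\ell_j:[J]\to[0,a]$ satisfies
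$$\langle\ell_j\rangle=1,\qquad\langle\ell_j^k\rangle^{1/k}\le1+\kappa,\qquad\langle\ell_j\,M(x,\cdot)\rangle\ge\gamma\quad\text{for all }x\in X_j.\tag{13}$$
We claim that for arbitrarily large $J$, there is a matrix $M$ for which, with probability at least $1-e^{-\kappa t/6}$, at most $\kappa t$ cells fail to be good.

*Case $q\ge2$.* Let $a$ divide $J$, and choose $F\subset[J]$ of density $1/a$. Put
$$M(x,x')=\mathbb I_F(x')-\mathbb I_F(x),\qquad\ell_j=1-\kappa a^{-1/q}+\kappa a^{1/k}\,\mathbb I_F.$$
Then (13) holds whenever $X_j\cap F=\emptyset$. The number of draws in $F$ is binomial with mean at most $\kappa t/2$, so Chernoff's bound proves the claim.

*Case $q<2$.* Choose the entries of $M$ above the diagonal as independent uniform signs. For a set $X$ of size $a$, put $s_X(x')=\operatorname{sign}\sum_{x\in X}M(x,x')$. The columns $(M(x,x'))_{x\in X}$ with $x'\notin X$ are independent uniform sign vectors. For $x\in X$ and $x'\notin X$, symmetry and Khintchine's inequality give
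$$\mathbb E[s_X(x')M(x,x')]\ge(3a)^{-1/2}.$$
Apply Hoeffding's inequality and a union bound over the at most $aJ^a$ pairs $(X,x)$. As $J\to\infty$, we obtain matrices for which, uniformly over these pairs,
$$\langle M(x,\cdot)\rangle=o(1),\qquad\langle s_XM(x,\cdot)\rangle\ge(3a)^{-1/2}-o(1).$$
If $|X_j|\le a$, choose $X\supseteq X_j$ of size $a$ and put $\ell_j=1+\frac\kappa2(s_X-\langle s_X\rangle)$. Then (13) holds for large $J$. At most $n/a\le\kappa t$ cells have $|X_j|>a$, which proves the claim.

**The hard distributions.** Use the block $(t,M)$ just chosen. Draw independent uniformly random graphs $\Gamma_1,\dots,\Gamma_t$ on $[J]$. The distribution $P_\Gamma$ draws $(j,x)$ uniformly and returns the card $u_{\Gamma_j}(x)$ in cell $j$. Then $\inf_{h\in\mathcal H}R_k(P_\Gamma,h)=1/2$.

Fix a sample $S$ for which the fraction $\varphi$ of good cells is at least $1-\kappa$. Define $L(j,x)=\ell_j(x)/\varphi$ on good cells and $L=0$ elsewhere. This function depends only on $S$. It has mean $1$, and its $L_k$ norm is at most $(1+\kappa)/(1-\kappa)=c$. It is therefore an allowed likelihood ratio for every $\Gamma$.

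Let $f$ be a helper or a member of $\mathcal H$, and let $j$ be a good cell. Exclude $X_j$ and the position of the reference card, if there is one. This removes at most $n+1$ positions. At any other position $x'$, Lemma 20 bounds the conditional expected loss of $f$ from below as follows.

| Form of $f$ in cell $j$ | Lower bound |
|---|---|
| member of $\mathcal H$ | $3/4$ |
| helper with no reference card | $1/2+t^{-1/p}/16$ |
| helper with reference position outside $X_j$ | $\frac12\cdot\frac38+\frac12\cdot\frac34=9/16$ |
| helper with reference position $x\in X_j$ | $1/2+M(x,x')/8$ |

The last row holds whatever neighbor set the reference card lists, because disagreement costs $3/4\ge5/8$.

Multiply these bounds by $L$, average, and use (13). By linearity, every $g\in\mathcal G$ satisfies
$$\mathbb E[R_k(P_\Gamma,g)\mid S]\ge\frac12+\min\Big\{\frac{t^{-1/p}}{16},\frac\gamma8\Big\}-\frac{a(n+1)}J.$$
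On the remaining samples, the excess risk is at least $-1/2$. Averaged over $S$ and $\Gamma$, the excess risk of any learner is thus at least
$$\min\Big\{\frac{t^{-1/p}}{16},\frac\gamma8\Big\}-\frac{a(n+1)}J-e^{-\kappa t/6}.$$
We may take $J$ as large as we wish, and $t$ grows polynomially in $n$. For $n\ge n_0(p,k,\rho)$, this expression is at least $c'n^{-1/(p+\bar k)}$. □
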